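# A Trichotomy of PAC Learning Rates

Claude

*Autonomous unpublished manuscript*

### When a dimension exists, and when its logarithm cannot be removed

## Abstract

Lechner and Ben-David showed that some learning tasks are characterized by no dimension. Other tasks have a dimension, but their known sample complexity bounds are a logarithmic factor or more apart. We study which realizable learning rates a bounded loss permits. Either its learnable classes have arbitrarily slow rates, or a single dimension $d$ gives sample complexity $O(\frac d\epsilon\log\frac1\epsilon)$.

Our main result is that this logarithm can be necessary for *every* learner, even for a class that is weakly learnable from a constant number of examples. This happens in regression with a cutoff loss, in adversarially robust classification, and in classification with two correct answers. For losses whose conflicts are pairwise, we determine exactly when it happens: the conflict graph must have induced bipartite subgraphs of arbitrarily large minimum degree. For all remaining pairwise losses with a dimension, the overhead drops from $\log$ to at most $\log^*$.

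## 1 Introduction

A binary class of VC dimension $d$ needs $\Omega(d/\epsilon)$ examples [EHKV89], and $O(\frac d\epsilon\log\frac1\epsilon)$ examples suffice [BEHW89]. The logarithm can be necessary for proper learners [BHMZ20], but unrestricted learners avoid it [HLW94, Han16]. It was recently removed for multiclass classification as well [Pab26].

Dimensions have since been found for robust classification [MHS22], realizable regression [AHK+23] and classification with several correct answers [HMP+26]. In each case, logarithmic factors separate the upper and lower bounds. The binary case suggests that a better learner should remove them.

Some tasks behave very differently. Lechner and Ben-David [LB23] proved that distribution learning, and regression with continuous losses, have learnable classes with arbitrarily slow rates. No single integer can then control the sample complexity. They close by suggesting that having a dimension is related to the equivalence of weak and strong learning.

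We ask which of these behaviours a given loss has. Say that two labels *conflict* if no prediction has zero loss on both. The answer uses the following notions, defined precisely in Section 2.2.

- The *gap* $\gamma$ is the infimum of the positive losses that a set of labels can force.
- A loss is *pairwise* if every set of labels without conflicts has a common zero-loss prediction.
- A pairwise loss is *dense* if its conflict graph has induced bipartite subgraphs of arbitrarily large minimum degree. It is *thin* if its induced stars have bounded size.

Let $r_H(n)$ be the minimax expected loss of learning $H$ from $n$ examples.

**Theorem 1 (Trichotomy).** *Every pairwise loss falls into exactly one of three cases.*

1. *$\gamma=0$. Learnable classes have arbitrarily slow rates, and no dimension characterizes them.*
2. *$\gamma>0$ and the loss is dense. Every learnable class has $r_H(n)=O(\log n/n)$, and some class has $r_H(n)=\Theta(\log n/n)$.*
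3. *$\gamma>0$ and the loss is not dense. Every learnable class has $r_H(n)=O(\log^* n/n)$. If the loss is thin, then $r_H(n)=O(1/n)$.*

*The conclusions of cases 1 and 2 also hold for losses that are not pairwise.*

The main contribution is the lower bound in case 2, together with its converse in case 3.

The boundary at $\gamma=0$ builds on earlier work. Its negative side uses the diagonal argument of [LB23]. For finite label sets, [BBC+24] identified game values as the thresholds for boosting. The closest result is [HMP+26], which treats the loss $\mathbf 1[z\notin y]$ for set-valued labels $y$. It shows that a dimension exists when the sets have bounded size, with an $O(\epsilon^{-1}\log^2\epsilon^{-1})$ upper bound, and that none exists without a size bound. We improve that upper bound to a single logarithm and prove that this is optimal.

### 1.1 Paper Outline

Section 2 fixes the model. Section 3 determines which losses have a dimension. Section 4 proves the logarithmic lower bound, and Section 5 proves its converse. Theorems 2, 3 and 4 in these sections together give Theorem 1. Section 6 applies the results to specific tasks, and Section 7 states what remains open. Three supporting proofs are in the appendix.

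## 2 Setup

### 2.1 Learning model

A task consists of the domain $X=\mathbb N$, a label set $Y$, a prediction space $Z$ and a loss $\ell:Z\times Y\to[0,1]$. We say that $z$ *fits* $y$ if $\ell(z,y)=0$. Throughout, we assume that

- every label is fitted by some prediction;
- $Z$ is compact, and each $\ell(\cdot,y)$ is lower semicontinuous.

For the usual losses, compactness is obtained by adding a useless prediction at infinity.

A class is a set $H\subseteq Y^X$. A learner receives $n$ examples $(x,h(x))$, where $h\in H$ and the points are drawn independently from a distribution $P$. It outputs a function $f:X\to Z$, and it may be randomized. Define
$$r_H(n)=\inf_{\text{learners}}\ \sup_{h,P}\ \mathbb E\,\ell(f(x),h(x)),$$
where $x\sim P$ is a fresh point. Define $e_H(n)\ge r_H(n)$ in the same way from the probability that $f(x)$ does not fit $h(x)$. We call this event a *miss*. Both functions are nonincreasing.

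The class is *learnable* if $r_H(n)\to0$. This is equivalent to finiteness of the PAC sample complexity $m_H(\epsilon,\delta)$. Indeed, $r_H(m_H(\epsilon,\delta))\le\epsilon+\delta$, and $r_H(n)<\epsilon\delta$ implies $m_H(\epsilon,\delta)\le n$.

Constants may depend on the loss. We take $\log^*n$ to be at least $1$.

### 2.2 Some notions concerning losses

A set of labels is *compatible* if one prediction fits all its members. By compactness, a set is compatible whenever all its finite subsets are. Two labels *conflict* if they form an incompatible pair.

**Definition 1.** The *value* of a finite nonempty $J\subseteq Y$ is
$$\mathrm{val}(J)=\max_\pi\min_z\ \mathbb E_{y\sim\pi}\,\ell(z,y),$$
where $\pi$ ranges over distributions on $J$. It is positive exactly when $J$ is incompatible. The *gap* $\gamma$ is the infimum of the positive values, or $1$ if there are none.

For a $\{0,1\}$-valued loss, a minimal incompatible set of size $k$ has value $1/k$. So $1/\gamma$ is then the Helly number of the loss. For any loss, conflicting labels $u,v$ satisfy
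$$\ell(z,u)+\ell(z,v)\ge\gamma\qquad\text{for all }z.\tag{1}$$

**Definition 2.** A loss is

- *pairwise* if every set without conflicts is compatible;
- *dense* if for every $\kappa$ there are finite nonempty compatible sets $U,V$ such that each label in either set conflicts with at least $\kappa$ labels in the other;
- *thin* if, for some $\kappa$, no label conflicts with $\kappa$ members of a compatible set.

Let $\mathcal L\subseteq[0,1]^Y$ be the closed convex hull of the vectors $\ell(z,\cdot)$ in the product topology. It is compact.

**Claim 1.** *For every $v\in\mathcal L$, the set $\{y:v(y)<\gamma\}$ is compatible.*

*Proof.* Let $J$ be a finite subset, and let $\pi$ attain its value. Then $\mathrm{val}(J)\le\mathbb E_\pi v<\gamma$, so $\mathrm{val}(J)=0$. ∎

## 3 Which Losses Admit a Characterization

We use the two notions of characterization from [LB23].

**Definition 3.** A *weak sample complexity dimension* assigns to each class a value $d(H)\in\mathbb N\cup\{\infty\}$. The value must be finite exactly for learnable classes, and some finite-valued function $F$ must satisfy $m_H(\epsilon,\delta)\le F(d(H),\epsilon,\delta)$ for all those classes.

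A *finitary characterization* is a countable family of properties such that a class is non-learnable exactly when it has all of them. Each property must have finite evidence: a class with the property has a finite subclass all of whose superclasses have it.

When $\gamma>0$, we use a dimension of the one-inclusion type found in [DS14, MHS22, AHK+23, HMP+26]. For a sequence $\bar x=(x_1,\dots,x_N)$, let $H|_{\bar x}=\{(h(x_1),\dots,h(x_N)):h\in H\}$. For a finitely supported distribution $\mu$ on $H|_{\bar x}$, put
$$\rho_i(\mu)=\min_\phi\ \mathbb E_{b\sim\mu}\,\ell(\phi(b_{-i}),b_i).$$
Here $b_{-i}$ is $b$ with coordinate $i$ hidden.

**Definition 4.** $H$ *shatters* $\bar x$ if $\sum_i\rho_i(\mu)>\gamma N/4$ for some $\mu$. Let $\dim H$ be the supremum of the lengths of shattered sequences, or $0$ if there are none.

**Theorem 2.** *For every loss, the following are equivalent.*

- *(a) $\gamma>0$.*
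- *(b) There is a weak sample complexity dimension.*
- *(c) There is a finitary characterization.*
- *(d) Weak learning implies learning: for some $w>0$, every class with $\inf_n r_H(n)<w$ is learnable.*

*If they hold, then $H$ is learnable exactly when $\dim H<\infty$. For integers $d\ge\max(1,\dim H)$ and $n\ge4d$,*
$$e_H(n)\le C\,\frac dn\ln\frac nd.\tag{2}$$
*If they fail, then for every $R(n)\to0$ some learnable class has $r_H(n)\ge R(n)$ for all large $n$.*

The upper bound uses a form of boosting by filtering [Fre95]. See [dCLR25] for another bound with a single logarithm.

**Lemma 1.** *Let $0\le w<\theta\le1$. Suppose that a procedure maps $m\ge1$ examples to a function $\varphi:X\times Y\to[0,1]$, with $\mathbb E\,\varphi(x,h(x))\le w$ for all $h\in H$ and all $P$. Then from $n\ge2m$ examples one can form an average $\bar\varphi$ of outputs of the procedure such that*
$$\Pr[\bar\varphi(x,h(x))\ge\theta]\le C_{w,\theta}\,\frac mn\ln\frac nm.$$

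The proof is in the appendix.

**Lemma 2.** *If $H$ shatters a sequence of length $N\ge2$, then $r_H(n)\ge\frac\gamma8\min(1,\frac{N-1}{2n})$.*

*Proof.* Let $\mu$ witness the shattering, and order the coordinates so that $\rho_N$ is smallest. Then $\sum_{i<N}\rho_i\ge\gamma(N-1)/4$. Put $\beta=\min(1,\frac{N-1}{2n})$. Draw the target's labels $b$ from $\mu$. Generate each example by choosing each index $i<N$ with probability $\beta/(N-1)$, and index $N$ otherwise.

A given index $i<N$ is absent from the sample with probability at least $1/2$. In that case the sample depends on $b$ only through $b_{-i}$, so the expected loss at $x_i$ is at least $\rho_i$. Summing gives $\beta\gamma/8$. ∎

*Proof of Theorem 2.* **Suppose that $\gamma>0$.** Let $d\ge\max(1,\dim H)$ and $N=d+2$. For each $\bar x\in X^N$, we claim that there are vectors $v_{i,b_{-i}}\in\mathcal L$ with
$$\sum_i v_{i,b_{-i}}(b_i)\le\gamma N/4\qquad\text{for all }b\in H|_{\bar x}.$$
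For finitely many $b$, this follows from the minimax theorem because $\bar x$ is not shattered. Compactness of $\mathcal L$ then gives it for all $b$, as in [ADD+24].

Given $N-1$ examples, choose a slot $i\in[N]$ uniformly. For each $x$, insert $x$ in slot $i$, and let $\varphi(x,\cdot)$ be the corresponding vector $v_{i,b_{-i}}$. With a fresh test point, the resulting sequence is i.i.d. and independent of $i$. Hence $\mathbb E\,\varphi(x,h(x))\le\gamma/4$.

Apply Lemma 1 with $\theta=\gamma$. By Claim 1, at each $x$ we can fit every label $y$ with $\bar\varphi(x,y)<\gamma$. This proves (2). Applying the same argument to the loss of a weak learner proves (d) with $w=\gamma$.

By Lemma 2, classes of infinite dimension are not learnable. This gives (b). It also gives (c), using the properties "$H$ shatters a sequence of length at least $j$".

**Suppose that $\gamma=0$.** Choose finite sets $J_k$ whose values $v_k>0$ decrease to $0$. By minimax, a randomized prediction $\zeta_k$ has expected loss at most $2v_k$ on each label in $J_k$. Fix a label $y_0$, and partition $X$ into infinite blocks $X_k$. Let $H_k$ consist of all functions with values in $J_k$ on $X_k$ and value $y_0$ elsewhere.

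Then $r_{H_k}(0)\le2v_k$. However, for every $N$, some finite subclass of $H_k$ has $r(N)\ge v_k/2$. To see this, take $P$ uniform on $2N$ points of $X_k$, and label them independently from a distribution attaining $\mathrm{val}(J_k)$. Thus no $H_k$ is learnable, and (d) fails.

Next, every union $H=\bigcup_kF_k$ of finite classes $F_k\subseteq H_k$ is learnable. Fix $k_0$ and use the following learner.

- If all sampled labels are $y_0$, fit $y_0$ everywhere. Otherwise the sample identifies the target's block $X_k$.
- If $k>k_0$, predict $\zeta_k$ on $X_k$ and fit $y_0$ elsewhere.
- If $k\le k_0$, fit any member of $F_k$ consistent with the sample.

A fixed function that disagrees with the target on mass $q$ is consistent with probability $(1-q)^n$, and $q(1-q)^n\le1/n$. The risk is therefore at most $2v_{k_0}+(1+\max_{k\le k_0}|F_k|)/n$.

Given a finitary characterization, let $F_k\subseteq H_k$ be evidence for its $k$-th property. The union has all the properties and is learnable. So (c) fails.

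Finally, given $R(n)\to0$, choose increasing $N_k$ with $R(n)\le v_{k+1}/2$ for $n\ge N_k$. Choose $F_k$ with $r_{F_k}(N_k)\ge v_k/2$. The union satisfies $r_H(n)\ge R(n)$ for $n\ge N_1$. A weak sample complexity dimension would give countably many rates tending to $0$, with each learnable class bounded by one of them. Some $R(n)\to0$ eventually exceeds each of these rates, so (b) fails. ∎

## 4 Impossibility of Removing the Logarithm

**Theorem 3.** *Let the loss be dense, with $\gamma>0$. For every $d\ge1$ there is a class $H$ with $\dim H\le Cd$ such that, for all $n\ge2d$,*
$$\frac\gamma{32}\,\frac dn\log_2\frac nd\ \le\ r_H(n)\ \le\ C\,\frac dn\ln\frac nd.$$

**Corollary 1.** *For each fixed $\delta\in(0,1)$, this class has $m_H(\epsilon,\delta)=\Theta(\frac d\epsilon\log\frac1\epsilon)$ as $\epsilon\to0$.*

The corollary is derived in the appendix.

In our construction, each point $x$ has a bit $\sigma(x)$ that must be predicted. Its label also carries a *hint* $g_x$, which is a guess at all the bits.

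Call $\sigma\in\{0,1\}^N$ and hints $g_1,\dots,g_N\in\{0,1\}^N$ *admissible* if, for all $x,x'\in[N]$,
$$g_x(x')=\sigma(x')\quad\text{or}\quad g_{x'}(x)=\sigma(x),$$
and both equalities hold whenever $\sigma(x)=\sigma(x')=1$.

**Lemma 3.** *Given the hint of one point $x\sim P$, output $g_x$ with probability $2/3$, and the zero function otherwise. For every admissible system and every $P$, the output misclassifies $\sigma$ with probability at most $5/12$.*

*Proof.* Let $q=P(\sigma=1)$. By symmetry between the sample point and the test point, $g_x$ errs with probability at most $(1-q^2)/2$. The total error is at most $(1-q^2+q)/3\le5/12$. ∎

We must now encode bits and hints as labels. If every label of $U$ conflicts with every label of $V$, we can assign one label on each side to each hint. The next lemma, proved in the appendix, shows that density suffices.

**Lemma 4.** *Let the loss be dense, with $\gamma>0$. Fix a label $y_0$ and a finite set $\mathcal C$. There are disjoint finite compatible sets $U,V$ avoiding $y_0$, and a colouring $\chi:U\cup V\to\mathcal C$, with the following property. For each colour $c$ there are distributions $\alpha_c$ on $U\cap\chi^{-1}(c)$ and $\beta_c$ on $V\cap\chi^{-1}(c)$ such that*
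$$\mathbb E_{y\sim\alpha_c}\ell(z,y)+\mathbb E_{y\sim\beta_{c'}}\ell(z,y)\ge\gamma/2\qquad\text{for all }c,c',z.\tag{3}$$

*Proof of Theorem 3.* For each $N$, apply Lemma 4 with $\mathcal C=\{0,1\}^N$, obtaining $U_N,V_N$ and their colouring. Partition $X$ into blocks, with $d$ blocks of each size $N$.

A member of $H$ chooses a size $N$ and an admissible system on each of the $d$ blocks of that size. A point $x$ in these blocks receives any label of colour $g_x$, taken from $U_N$ if $\sigma(x)=1$ and from $V_N$ otherwise. All other points receive $y_0$.

**Upper bound.** A label in a block of size $N$ has one of three *types*: $\{y_0\}$, $U_N$ or $V_N$. Each type is compatible, so it suffices to guess types.

Take $m=24d$ examples. In each block showing a label other than $y_0$, apply Lemma 3 to its first example. In all other blocks, guess $\{y_0\}$. If the target's blocks have masses $q_1,\dots,q_d$, the guess is wrong with probability at most
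$$\frac5{12}+\sum_jq_j(1-q_j)^m\le\frac5{12}+\frac dm=\frac{11}{24}.$$
Apply Lemma 1 to the indicator of a wrong guess, with $\theta=1/2$, and use the most frequent guess. This proves the upper bound. In particular, $r_H(n)<\gamma/8$ for some $n=O(d)$. Lemma 2 then gives $\dim H=O(d)$.

**Lower bound.** Put
$$\nu=n/d,\qquad p=\frac{\log_2\nu}{4\nu},\qquad N=\lceil4\nu\rceil.$$
Let $P$ be uniform on the $d$ blocks of size $N$. On each of these blocks, draw independent bits with $\Pr[\sigma(x)=1]=p$. Independently, draw a uniformly random tournament on the block. Define the hints by
$$g_x(x')=1\iff\begin{cases}x\to x'&\text{if }\sigma(x)=0,\\ x'\to x\ \text{ or }\ \sigma(x')=1&\text{if }\sigma(x)=1.\end{cases}$$

This system is admissible. Every point is right about itself, and two ones are right about each other. Between two zeros, the head of the arc is right about its tail. Now suppose that $\sigma(x)=1$ and $\sigma(x')=0$. If $x'\to x$, then $x'$ is right about $x$. Otherwise $x$ is right about $x'$.

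Draw the labels independently, from $\alpha_{g_x}$ at ones and from $\beta_{g_x}$ at zeros. This gives a random target in $H$.

Fix the sampled points and an unsampled test point $u$. Let $A$ be the set of sampled ones in the block of $u$. Condition on all bits and arcs except $\sigma(u)$ and the arcs between $u$ and $A$. Consider two events:
$$E_1:\ \sigma(u)=1,\qquad\qquad E_0:\ \sigma(u)=0\text{ and }u\to x\text{ for all }x\in A.$$
Their conditional probabilities are $p$ and $(1-p)2^{-|A|}$.

The only entries of sampled hints that involve the hidden variables are $g_x(u)$ for $x\in A$. They all equal $1$ on both events. The labelled sample, and hence the prediction at $u$, therefore has the same distribution on $E_1$ and $E_0$.

The hint $g_u$ is constant on each event. On $E_0$ all arcs are fixed. On $E_1$ we have $g_u(x)=1$ for $x\in A$, whatever the hidden arcs are. By (3), the conditional expected loss at $u$ is at least
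$$\frac\gamma2\min\{p,\ (1-p)2^{-|A|}\}.$$

We have $\mathbb E|A|\le\nu p$, so $|A|\le\frac12\log_2\nu$ with probability at least $1/2$. In that case the minimum equals $p$, because $p\sqrt\nu\le\frac12\le1-p$. The test point is sampled with probability at most $\nu/N\le1/4$. Hence every learner has expected loss at least $p\gamma/8$. ∎

## 5 Learning Without the Logarithm

**Theorem 4.** *Let the loss be pairwise and not dense, with $\gamma>0$. If $d\ge\max(1,\dim H)$, then $e_H(n)\le C_d\log^*n/n$. If the loss is thin, then $e_H(n)\le Cd/n$.*

We will reduce the problem to conflict graphs that are stars. The centre of a star is written $\bot$, and its leaves are arbitrary other letters. We first analyze families of words in these letters.

### 5.1 Families of words with one special letter

Let $B$ be a family of words of length $n$. A *flip* joins two members of $B$ that differ in one coordinate, where exactly one of them has $\bot$. The *degree* of a word is the number of coordinates at which it has a flip.

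A *$j$-cube* consists of a set $I$ of $j$ coordinates and letters $a_i\ne\bot$, such that every word in $\prod_{i\in I}\{a_i,\bot\}$ is the restriction of a member of $B$.

**Lemma 5.** *For every $d\ge1$ there is $K_d$ with the following property. Let $B$ be finite and nonempty, with no $(d+1)$-cube. Suppose that all its words have at most $k$ letters $\bot$, or that all have at most $k$ other letters. Then some word has degree less than $K_d(\sqrt k+\log^*n)$.*

*Proof.* Suppose that the minimum degree $\Delta$ is at least this bound. By choosing $K_d$ large, we may assume that $\Delta$ is large in terms of $d$, that $k\le\Delta^2$, and that $4d\log^*n\le\Delta$.

**Step 1: a local counting bound.** Work in any subfamily of $B$. Suppose that every word within $D$ flips of $b$ has degree at least $D$, and has at least as many letters $\bot$ as $b$. Let $M$ count the coordinates that are not $\bot$ in $b$ but are $\bot$ in one of those words. We claim that
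$$2^{\lfloor D/4\rfloor}\le(M+1)^d.\tag{4}$$

Put $t=\lfloor D/4\rfloor$. Consider walks from $b$ that flip no coordinate twice, and call a flip an *erasure* if it creates a $\bot$. By assumption, a walk of length at most $D$ with $j$ erasures has length at most $2j$.

Given such a walk with $j<t$ erasures, extend it by other flips for as long as possible. Its length remains at most $2j$. At its end, at least $D-2j\ge2t$ unused coordinates admit flips, and all these flips are erasures. Branching over them produces at least $(2t)^t$ different sequences of $t$ erased coordinates. There are thus at least $(2t)^t/t!\ge2^t$ different erased sets.

On the $M$ coordinates, each final word is $\bot$ on its erased set and agrees with $b$ elsewhere. The erased sets therefore have VC dimension at most $d$. Sauer's lemma gives (4).

If all words have at most $k$ letters other than $\bot$, take $b$ with the fewest letters $\bot$. Then (4) holds with $D=\Delta$ and $M\le\Delta^2$, a contradiction. From now on, all words have at most $k$ letters $\bot$.

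**Step 2: counting sets of erased coordinates.** Fix a subfamily and a word $b$ in it. Call a set *$t$-erasable* if $b$ has no $\bot$ on it, while some word within $t$ flips of $b$ is $\bot$ on all of it. Let $\mathcal F(t)$ and $\mathcal F^+(t)$ consist of the $t$-erasable sets of size at most $d$ and at most $d+1$, respectively. Then
$$|\mathcal F^+(t)|\le(1+2^dt)\,|\mathcal F(t)|.\tag{5}$$

To prove this, fix a witnessing word for each $A\in\mathcal F(t)$. Let $T(A)$ be the set of at most $t$ coordinates where it differs from $b$.

Let $I$ be $t$-erasable, with $|I|=d+1$. If $T(A)\cap I=A$ for every proper subset $A$ of $I$, then $I$ and the letters of $b$ form a $(d+1)$-cube. So $I=S\cup\{i\}$ for some $S\in\mathcal F(t)$, some $A\subseteq S$ and some $i\in T(A)$. Counting these choices proves (5).

**Step 3: reducing the number of coordinates.** A *$(D,\lambda)$-patch* is a subfamily $B'$ with a root $b$, such that the words within $\lambda^8$ flips of $b$ in $B'$ satisfy two conditions:

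- each has degree at least $D$ in $B'$;
- at most $2^\lambda$ coordinates are $\bot$ in at least one of them.

Put $\lambda_0=\lceil\sqrt\Delta\rceil$ and $\lambda_{j+1}=\lfloor2^{\lambda_j/10}\rfloor$. Since $\Delta$ is large, this sequence increases and $\lambda_{j+2}\ge2^{\lambda_j}$. So $B$ is a $(\Delta,\lambda_m)$-patch for $m=2\log^*n$.

We show that a $(D,\lambda_{j+1})$-patch contains a $(D-d,\lambda_j)$-patch. Write $\lambda=\lambda_{j+1}$ and $s=\lambda_j^8$, and apply Step 2 at the root. For $t\le\lambda^8$,
$$1\le|\mathcal F(t)|\le2^{d(\lambda+1)}.$$
Also $sd(\lambda+1)\le\lambda^8$. Hence some multiple $t$ of $s$ satisfies
$$t+s\le\lambda^8\qquad\text{and}\qquad|\mathcal F(t+s)|\le2|\mathcal F(t)|.$$

Say that $i\notin S$ *extends* $S$ if $S\cup\{i\}\in\mathcal F^+(t+s)$. By (5) and double counting, some $S\in\mathcal F(t)$ has at most $2(d+1)(1+2^d\lambda^8)$ extensions.

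Restrict the family to words that are $\bot$ on $S$. Root it at such a word within $t$ flips of the old root. Every word within $s$ flips of the new root has degree at least $D-d$ in the restricted family. A coordinate that is $\bot$ in one of these words is $\bot$ in the old root, belongs to $S$, or extends $S$. The number of such coordinates is at most
$$k+d+2(d+1)(1+2^d\lambda^8)\le\lambda^{10}\le2^{\lambda_j}.$$
This is the required patch.

**Step 4: conclusion.** Since $dm\le\Delta/2$, iterating Step 3 gives a $(D,\lambda_0)$-patch with $D=\lceil\Delta/2\rceil$. Its radius is at least $\Delta^4$.

Start at its root. Whenever a word within $D$ flips has fewer letters $\bot$, move to that word. This stops after at most $k$ moves. Since $(k+1)D\le\Delta^4$, Step 1 applies at the final word, with $M\le2^{\lambda_0}$. It gives $\lfloor D/4\rfloor\le d(\lambda_0+1)$, which is false for large $\Delta$. ∎

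Degree bounds give prediction rules by the usual one-inclusion argument.

**Lemma 6.** *Suppose that every finite nonempty subfamily of $B$ has a word of degree at most $\Delta$ in that subfamily. Then some rule guesses from $(i,b_{-i})$ whether $b_i=\bot$, and is wrong at no more than $\Delta$ coordinates of each $b\in B$.*

*Proof.* For finite $B$, repeatedly remove a word of degree at most $\Delta$. Guess according to the last removed word that agrees with $b_{-i}$. If the guess is wrong for $b$, then $b$ had a flip at $i$ when it was removed. The infinite case follows by compactness. ∎

### 5.2 From stars to pairwise losses

We train a second predictor on the misses of the first, as in [Sch90]. We then use a one-inclusion rule to decide among the labels they fit, as in [BCD+22].

*Proof of Theorem 4.* Split $3n$ examples into three equal parts.

**Two predictors.** On the first part, train $f_1$ with expected miss probability arbitrarily close to $e_H(n)$ or smaller. Let $p$ be its miss probability.

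By (2), some learner has expected miss probability at most $1/12$ from $m_0=O(d)$ examples. Train $f_2$ with this learner on the first $m_0$ examples of the second part that $f_1$ misses. If there are too few, put $f_2=f_1$. We have
$$p\Pr[\mathrm{Bin}(n,p)<m_0]=\sum_{j=1}^{m_0}\frac j{n+1}\Pr[\mathrm{Bin}(n+1,p)=j]\le\frac{m_0}n.$$
Given $f_1$, both predictors therefore miss with probability at most $p/12+m_0/n$.

**Decomposition into stars.** Let $U_x$ be the labels fitted by $f_1(x)$. Let $V_x$ be the remaining labels fitted by $f_2(x)$. The conflict graph on $U_x\cup V_x$ is bipartite.

Since the loss is not dense, there is a constant $\kappa$ such that each finite nonempty subgraph has a vertex of degree less than $\kappa$. Successive removal and compactness give an orientation with out-degrees less than $\kappa$. Number the outgoing edges at each vertex, and group the edges by their number and the side of their tail. This partitions the edges into $2\kappa$ forests of stars, each with all its centres on one side.

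**Learning one forest.** Fix one of the $2\kappa$ indices. If the label $y$ lies in a star of that forest at $x$, assign to the example $(x,y)$ a *site* and a *letter*. The site is $x$ together with this star. The letter is $\bot$ if $y$ is the centre, and $y$ otherwise. Ignore all other examples.

For a sequence of sites, let $B$ be the family of words produced by members of $H$ whose labels lie in these stars. This family has no $(d+1)$-cube. Otherwise, by (1), the uniform distribution on the cube would have $\rho_i\ge\gamma/2$ at all $d+1$ coordinates, contradicting $\dim H\le d$.

Call a letter *rare* if its label belongs to $V_x$. The rare letters are either exactly the letters $\bot$ or exactly the others. Thus Lemmas 5 and 6 apply to the family $B_k$ of words with at most $k$ rare letters.

When $b_{-i}$ has $j$ rare letters, use the rule for $B_{j+1}$. A word with $k$ rare letters encounters only the rules for $B_k$ and $B_{k+1}$. If its length is at most $n+1$, its number of wrong guesses is at most
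$$2K_d\big(\sqrt{k+1}+\log^*(n+1)\big).$$

To guess at a new site, insert it in a uniformly random slot among the $n$ examples of the third part, and apply this rule. For a fresh test example, the $n+1$ examples are i.i.d. and independent of the slot. Their expected number of rare letters is at most $(n+1)p$. By Jensen's inequality, the test example receives a wrong guess with probability at most $W/(n+1)$, where
$$W=2K_d\big(\sqrt{(n+1)\mathbb Ep+1}+\log^*(n+1)\big).$$

**Combining the forests.** At $x$, keep each label of $U_x\cup V_x$ that agrees with the guess in every star containing it. Each conflict edge lies in a star, and that star's guess excludes one of its endpoints. The kept set has no conflicts, so it is compatible because the loss is pairwise. Output a prediction fitting it. The miss probability is at most
$$\frac{\mathbb Ep}{12}+\frac{m_0}n+\frac{2\kappa W}{n+1}.$$

Put $a(n)=n\,e_H(n)$. We obtain
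$$a(3n)\le\frac{a(n)}4+C_d'\big(\sqrt{a(n)+2}+\log^*(n+1)\big)\le\frac{a(n)}2+C_d''\log^*(n+1).$$
Induction over powers of three, followed by monotonicity of $e_H$, gives $a(n)\le C_d\log^*n$.

**Thin losses.** Here the bipartite graphs have maximum degree less than a constant $\kappa$. Their edges can be partitioned into $2\kappa$ matchings, which we use as the forests. Each coordinate then has only two possible letters.

A finite binary family $B$ of VC dimension at most $d$ has at most $d|B|$ flips [HLW94]. So Lemma 6 applies with $\Delta=2d$, and we may take $W=2d$. This gives $a(3n)\le a(n)/4+Cd$, and hence $a(n)=O(d)$. ∎

## 6 Consequences for Other Learning Tasks

### 6.1 Learning Real-Valued Functions

Consider $\ell(z,y)=\psi(|z-y|)$, with $Y=\mathbb R$ and $Z=[-\infty,\infty]$. Assume that $\psi:[0,\infty]\to[0,1]$ is nondecreasing, left-continuous and not identically zero, with $\psi(0)=0$. Let $a=\max\{t:\psi(t)=0\}$. The first case below covers the continuous $\psi$, which were studied in [LB23].

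**Corollary 2.** *Exactly one of the following holds.*

1. *$\psi(a+)=0$. No dimension exists, and rates are arbitrarily slow.*
2. *$\psi(a+)>0$ and $a>0$. The worst rate of a learnable class is $\Theta(\log n/n)$.*
3. *$\psi(a+)>0$ and $a=0$. The worst rate of a learnable class is $\Theta(1/n)$.*

*Proof.* A set is compatible exactly when its diameter is at most $2a$, so the loss is pairwise. For $s>0$, the pair $\{0,2a+2s\}$ has positive value at most $\psi(a+s)$. Every incompatible set has value at least $\psi(a+)/2$. Thus $\gamma>0$ exactly when $\psi(a+)>0$.

If $a>0$, subsets of $[0,a]$ and $[4a,5a]$ show that the loss is dense. If $a=0$, it is thin. Now apply Theorems 2–4 and Lemma 2. ∎

The cutoff loss $\mathbf 1[|z-y|>a]$ of [AHK+23] falls under case 2.

### 6.2 Classification with Several Correct Answers

Let the labels be the nonempty subsets of $\mathbb N$ of size at most $s$, and let $\ell(z,y)=\mathbf 1[z\notin y]$. This is the full-set model of [HMP+26].

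**Corollary 3.** *For every $s\ge2$, the worst rate of a learnable class is $\Theta(\log n/n)$.*

*Proof.* A minimal incompatible family has at most $s+1$ members, so $\gamma\ge1/(s+1)$. The families $\{\{1,2j+1\}:j\ge1\}$ and $\{\{2,2j+2\}:j\ge1\}$ are each compatible, and every pair across them conflicts. Apply Theorems 2 and 3. ∎

### 6.3 Adversarially Robust Classification

In robust classification, a classifier must be correct on the whole perturbation set $\mathcal U(x)$ of a test point. For their dimension $\mathfrak D$, [MHS22] prove sample complexity bounds $\Omega(\mathfrak D/\epsilon)$ and $\tilde O(\mathfrak D/\epsilon)$. The upper bound cannot be replaced by $F(\mathfrak D)/\epsilon$ for any function $F$.

**Corollary 4.** *Some binary class and perturbation map have minimax robust risk $\Theta(\log n/n)$ in the realizable case.*

*Proof.* Take $Y=\{0,1\}\times\mathbb N$ and $Z=\{0,1\}$, with the zero-one loss on the first component of the label. This loss is dense and has gap $1/2$. Let $H$ be the class of Theorem 3.

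On the instance space $X\cup(X\times Y)$, put
$$\mathcal U(x,y)=\{x,(x,y)\},\qquad\mathcal U(x)=\{x\}\cup(\{x\}\times Y).$$
For $h\in H$ with first component $\sigma$, define $\tilde h(x)=\tilde h(x,h(x))=\sigma(x)$. Put $\tilde h(x,y)=1-\sigma(x)$ for all other $y$.

The examples that $\tilde h$ classifies robustly are exactly $((x,h(x)),\sigma(x))$. A classifier can read the correct answer from the unperturbed point $(x,h(x))$, so its only task is to predict at $x$. The minimax robust risk is therefore $r_H(n)$. ∎

## 7 Discussion

For realizable supervised tasks with compact prediction spaces, the connection suggested in [LB23] is an equivalence. A dimension exists exactly when weak learning implies learning.

A dimension does not, however, guarantee the classical rate $1/n$. In our lower bound, labels on both sides of a conflict carry hints. These make weak learning possible, but a logarithmic number of rare examples is needed before the hints identify further rare points. Theorem 4 shows that pairwise losses can require a logarithmic overhead only when they have room for this construction.

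Three questions remain open.

- We do not know whether the factor $\log^*n$ in Theorem 4 is necessary. Removing it from Lemma 5 would give exactly the rates $1/n$, $\log n/n$ and arbitrarily slow.
- For losses with a positive gap that are neither pairwise nor dense, we have the upper bound (2), but no criterion for its tightness.
- We have not classified agnostic rates.

## Appendix A: Proofs

*Proof of Lemma 1.* Choose $s,\eta>0$ with $w':=(w+s)(e^\eta-1)/\eta<\theta$. For an integer $k\ge2$, put
$$T=\Big\lceil\max\Big\{\frac1{2s^2},\frac2{\eta(\theta-w')}\Big\}\ln k\Big\rceil.$$
Write $\Phi_t=\varphi_1+\dots+\varphi_t$, with $\Phi_0=0$.

In round $t+1$, draw $k$ examples $\xi_1,\dots,\xi_k$, and select one with probability proportional to $e^{\eta\Phi_t(\xi_i)}$. Let $Q_t$ be the distribution of the selected example. Repeat this $m$ times independently, and run the procedure to obtain $\varphi_{t+1}$.

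Consider the potential
$$\Psi_t=\mathbb E_{\xi_1,\dots,\xi_k}\ln\sum_ie^{\eta\Phi_t(\xi_i)},$$
where the expectation is over fresh examples. We have $\Psi_0=\ln k$. The inequalities $e^{\eta u}\le1+(e^\eta-1)u$ on $[0,1]$ and $\ln(1+u)\le u$ give
$$\Psi_{t+1}-\Psi_t\le(e^\eta-1)\,\mathbb E_{Q_t}\varphi_{t+1}.$$

Each $\mathbb E_{Q_t}\varphi_{t+1}$ lies in $[0,1]$ and has conditional mean at most $w$. By the Azuma–Hoeffding inequality, their sum is at most $(w+s)T$, except with probability $e^{-2s^2T}\le1/k$.

Suppose that this bound holds. Let $q$ be the mass of examples with $\Phi_T\ge\theta T$. Then
$$\eta T\theta\big(1-(1-q)^k\big)\le\Psi_T\le\ln k+\eta Tw'\le\eta T\,\frac{\theta+w'}2.$$
Hence $(1-q)^k\ge(\theta-w')/(2\theta)$, so $q=O(1/k)$.

Thus $\bar\varphi=\Phi_T/T$ has failure probability $O(1/k)$ and uses $mkT$ examples. Take $k$ of order $(n/m)/\ln(n/m)$. Bounded values of $n/m$ are covered by enlarging the constant. ∎

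*Proof of Lemma 4.* Take $U,V$ as in Definition 2, and delete $y_0$ if necessary. We may assume that their conflict graph still has minimum degree at least $\kappa$, for $\kappa$ as large as we wish. The sets are disjoint, since a common member would have no neighbours.

Let $M$ be the number of edges, and let $t=|\mathcal C|$. Each side has at most $M/\kappa$ vertices, so all degrees lie between $\kappa$ and $M/\kappa$.

Colour the vertices independently and uniformly. For $u\in U$, put
$$a_c(u)=\frac tM\deg(u)\,\mathbf 1[\chi(u)=c].$$
The total mass of $a_c$ has mean $1$ and variance at most $t\sum_u\deg(u)^2/M^2\le t/\kappa$.

Let $\omega_{cc'}$ give mass $t^2/M$ to each edge whose endpoints in $U$ and $V$ have colours $c$ and $c'$. Given $\chi(u)=c$, its marginal at $u$ is $(t^2/M)\,\mathrm{Bin}(\deg(u),1/t)$. The expected $L_1$ distance between its marginal on $U$ and $a_c$ is therefore at most
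$$\sum_u\frac tM\sqrt{\deg(u)/t}\le\sqrt{t/\kappa}.$$

The same estimates hold on $V$. For large $\kappa$, some colouring makes all these finitely many mass errors and $L_1$ distances at most $\gamma/12$. Normalize $a_c$ to obtain $\alpha_c$, and define $\beta_c$ in the same way on $V$.

The marginals of $\omega_{cc'}$ are within $\gamma/6$ of $\alpha_c$ and $\beta_{c'}$, and its total mass is at least $5/6$. Integrating (1) against $\omega_{cc'}$ bounds the left side of (3) below by $5\gamma/6-2\gamma/6=\gamma/2$. ∎

*Proof of Corollary 1.* The upper bound follows from Markov's inequality.

For the lower bound, let $n\ge\max(m_H(\epsilon,\delta),2d)$ and $R=\frac dn\ln\frac nd$. Run an $(\epsilon,\delta)$-learner on $j$ independent samples of size $n$. Run the learner of Theorem 3 on one more. By independence, the smallest risk among these $j+1$ predictors has expectation at most $\epsilon+C\delta^jR$.

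Select a predictor by its empirical loss on a final sample of size $n$. By Bernstein's inequality, its expected risk is at most twice the smallest risk plus $C_j/n$. Theorem 3 now gives
$$\frac{cR}{j+2}\le r_H((j+2)n)\le2\epsilon+2C\delta^jR+\frac{C_j}n.$$

Fix $j$ so that the middle term on the right is at most a third of the left side. Once $n/d$ exceeds a constant, the same holds for the last term. Hence $\epsilon\ge c'\frac dn\ln\frac nd$ for all such $n$. As $\epsilon\to0$, this forces $m_H(\epsilon,\delta)=\Omega(\frac d\epsilon\log\frac1\epsilon)$. ∎
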